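\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,dsfont}
\newcommand{\N}{{\mathds N}}
\newcommand{\R}{{\mathds R}}
\newcommand{\C}{{\mathds C}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\begin{document}
\title[LIL for strongly mixing sequences in Banach spaces]
{Law of the Iterated Logarithm for Strongly Mixing Observations in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stationary, centered, strongly mixing sequences in a separable Banach
space whose norms satisfy the condition of Doukhan, Massart and Rio, which is
optimal on the real line. Under this condition, the central limit theorem
implies the compact law of the iterated logarithm and an almost sure invariance
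principle. All three hold without further assumptions in $L^p$ and in the
Schatten classes for $2\le p<\infty$, and in Banach lattices of type 2. Two
bounded examples with a geometric mixing rate show that Kuelbs' criterion and
the Hoffmann-J{\o}rgensen--Pisier theorem for general spaces of type 2 do not
extend to strong mixing. As an application, we obtain the exact law of the
iterated logarithm for degenerate $U$-statistics of any order whose kernels are
mixtures of product kernels.
\end{abstract}
\maketitle

\section{Introduction}

Let $(X_n)_{n\ge1}$ be a strictly stationary sequence of centered random
variables with values in a separable Banach space $B$. Put
$S_n=X_1+\dots+X_n$ and $a_n=\sqrt{2n\log\log n}$. The sequence obeys the
\emph{bounded} law of the iterated logarithm (LIL) if
\[
 \limsup_{n\to\infty}\frac{\|S_n\|}{a_n}<\infty
\]
almost surely (a.s.). It obeys the \emph{compact} LIL if $(S_n/a_n)$ is a.s.\
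relatively compact with a nonrandom set of limit points. It obeys the central
limit theorem (CLT) if $S_n/\sqrt n$ converges in law to a Gaussian measure.

For independent variables with $E\|X_1\|^2<\infty$, three theorems of the 1970s
describe when these laws hold; see Ledoux and Talagrand \cite{LT}. Pisier
(1976 \cite{Pi76}) proved that the CLT implies the compact LIL.
Hoffmann-J{\o}rgensen and Pisier (1976 \cite{HP}) proved that the CLT holds for
all such sequences exactly when $B$ has type 2. Kuelbs (1977 \cite{Ku}) showed
that the compact LIL is equivalent to $S_n/a_n\to0$ in probability. In the
present paper, we examine each of the three theorems under strong mixing.

The LIL for dependent observations was a central theme of Walter Philipp's work,
which is reviewed by Dehling and Wendler \cite{DW}. Their account of the vector
valued theory ends with two results. Kuelbs and Philipp (1980 \cite{KP}) treated
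Banach spaces under uniform mixing, and Dehling and Philipp (1982 \cite{DP})
treated Hilbert spaces under strong mixing. Dehling (1983 \cite{De}) also
obtained an almost sure invariance principle for strongly mixing sequences in
Banach spaces. He assumed moments of order $2+\delta$, a polynomial mixing rate,
and that the normalized sums are well approximated by their images under
operators of finite rank. The basic obstacle is that in infinite dimensions,
strong mixing does not allow a coupling with independent variables
(Dehling \cite{De2}).

Let $\alpha(\mathcal A,\mathcal B)=\sup\{|P(A\cap A')-P(A)P(A')|:
A\in\mathcal A,\ A'\in\mathcal B\}$ and $\F_n=\sigma(X_1,\dots,X_n)$. We set
$\alpha(0)=1$ and
\[
 \alpha(k)=\sup_{n\in\N}\alpha\big(\F_n,\sigma(X_i:i\ge n+k)\big),\qquad k\ge1.
\]
Strong mixing means $\alpha(k)\to0$. For a random vector $Y$, let
$Q_Y(u)=\inf\{t\ge0:P(\|Y\|>t)\le u\}$, and write $Q=Q_{X_1}$. Our standing
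condition is
\begin{equation}\label{DMR}
 M^2:=\sum_{k=0}^\infty\int_0^{\alpha(k)}Q^2(u)\,du<\infty .
\end{equation}
It holds for bounded variables if $\sum\alpha(k)<\infty$. It also holds if
$E\|X_1\|^{2+\delta}<\infty$ and $\sum k^{2/\delta}\alpha(k)<\infty$.

On the real line, Doukhan, Massart and Rio (1994 \cite{DMR}) proved the CLT
under (\ref{DMR}), and Rio (1995 \cite{Ri95}) proved the LIL. The examples in
\cite{DMR} show that the condition cannot be weakened for polynomial mixing
rates. Both results were extended to Hilbert spaces, by Merlev\`ede, Peligrad
and Utev \cite{MPU} and by Dedecker and Merlev\`ede \cite{DM10}.

To our knowledge, (\ref{DMR}) was not known to be sufficient in $L^p$ or in
$\ell^p$ for any $p>2$. The usual approach in $L^p$ integrates a bound for
$p$-th moments over the coordinates. For bounded variables, such bounds ask for
$\sum k^{p/2-1}\alpha(k)<\infty$ (Yokoyama \cite{Yo}, Rio \cite{Ri17}). The
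martingale methods of Dedecker and Merlev\`ede \cite{DM07,DM15} and Cuny
\cite{Cu} apply in smooth Banach spaces. They rest on norms of conditional
expectations, which $\alpha(k)$ controls only with a loss.

\begin{example}\label{ex1}
Let $(Y_n)$ be a stationary process, $(A_t)$ a jointly measurable family of sets
and $\nu$ a finite measure with $L^p(\nu)$ separable. The statistic
\[
 V_n=\int\Big|\frac1n\sum_{i=1}^n\mathds 1_{A_t}(Y_i)-P(Y_1\in A_t)\Big|^p\nu(dt)
\]
equals $\|S_n/n\|^p$ for a bounded sequence in $L^p(\nu)$. Half-lines and $p=2$
give the Cram\'er--von Mises statistic. We will find the exact a.s.\ order of
$V_n$ under $\sum\alpha(k)<\infty$, for all $2\le p<\infty$ and with no entropy
condition on the sets.
\end{example}

We need some notions from the geometry of Banach spaces. The space $B$ has
\emph{type 2} if $E\|\sum\varepsilon_ix_i\|^2\le T_2(B)^2\sum\|x_i\|^2$ for
independent random signs $\varepsilon_i$ and a finite constant $T_2(B)$. For a
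real matrix $a=(a_{ij})$, let $\|a\|_1=\sum|a_{ij}|$ and
$\|a\|_{\infty\to1}=\max_{s_i,t_j=\pm1}\sum a_{ij}s_it_j$.

\begin{definition}
\begin{enumerate}
\item $B$ is \emph{2-smooth} if for an equivalent norm and a constant $L$
\[
 \|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2L\|y\|^2,\qquad x,y\in B.
\]
\item $B$ is \emph{curved} if there are $A<\infty$ and $\theta\in(0,1]$ such
that for all finite real matrices $a$ and all $x_j$ in the unit ball of $B$
\[
 \sum_i\Big\|\sum_ja_{ij}x_j\Big\|\le A\,\|a\|_{\infty\to1}^{\theta}\|a\|_1^{1-\theta}.
\]
\end{enumerate}
\end{definition}

The second property is a quantitative variant of the uniformly curved spaces of
Pisier \cite{Pi10}. For Hilbert spaces and $\theta=1$ it is Grothendieck's
inequality. Both properties pass to subspaces and to isomorphic spaces, and
2-smooth spaces have type 2.

\begin{example}\label{ex2}
For $2\le p<\infty$, the space $L^p$ and the Schatten class $S^p$ are 2-smooth
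\cite{BCL}. They are curved with $\theta=2/p$ by Lemma \ref{curved} below, since
$L^p=[L^\infty,L^2]_{2/p}$ and $S^p=[S^\infty,S^2]_{2/p}$. Hence the Sobolev
spaces $W^{k,p}$ have both properties, too.

A Banach lattice of type 2 is 2-convex and $q$-concave for some $q<\infty$, and
therefore 2-smooth \cite[Section 1.f]{LiT}. By Pisier \cite{Pi79}, its
complexification is isomorphic to a complex interpolation space between a
Banach lattice and a Hilbert space. So it is also curved.
\end{example}

\section{Main Results}

In Theorems \ref{th1} and \ref{th2}, $(X_n)$ is a stationary, centered, strongly
mixing sequence in a separable Banach space $B$.

\begin{theorem}\label{th1}
Assume (\ref{DMR}).
\begin{enumerate}
\item If $(S_n/\sqrt n)$ is bounded in probability, then the bounded LIL holds.
\item If $(S_n/\sqrt n)$ is tight, then it converges in law to a centered
Gaussian measure $\gamma$. On an enlarged probability space, there are
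independent variables $G_1,G_2,\dots$ with law $\gamma$ such that
\begin{equation}\label{asip}
 \Big\|S_n-\sum_{i=1}^nG_i\Big\|=o(a_n)\qquad\text{a.s.}
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark. }By the LIL for Gaussian vectors \cite[Chapter 8]{LT},
(\ref{asip}) implies the compact LIL. The limit set is the unit ball
$\mathcal K$ of the reproducing kernel Hilbert space of $\gamma$, and
\begin{equation}\label{const}
 \limsup_{n\to\infty}\frac{\|S_n\|}{a_n}=\sup_{\|x^*\|\le1}
 \Big(\Var\,x^*(X_1)+2\sum_{k\ge2}\Cov\big(x^*(X_1),x^*(X_k)\big)\Big)^{1/2}
\end{equation}
a.s. Thus Pisier's theorem holds under (\ref{DMR}) in every separable Banach
space. No rate is required in the CLT or in a finite dimensional approximation.

\begin{theorem}\label{th2}
Let $B$ be 2-smooth and curved. There is a constant $C_B$, depending only on
$B$, such that for all $n$
\begin{equation}\label{var}
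 E\|S_n\|^2\le C_B\,n\sum_{k=0}^\infty\int_0^{\alpha(k)}Q^2(u)\,du .
\end{equation}
If (\ref{DMR}) holds, then $(S_n/\sqrt n)$ is tight. Consequently the CLT, the
invariance principle (\ref{asip}) and the compact LIL hold.
\end{theorem}

For independent variables, (\ref{DMR}) reduces to $E\|X_1\|^2<\infty$. So
Example \ref{ex2} and \cite{HP} give a complete answer for lattices.

\begin{corollary}
For a separable Banach lattice $B$, the following are equivalent:
\begin{enumerate}
\item $B$ has type 2.
\item Every stationary, centered, strongly mixing sequence in $B$ that satisfies
(\ref{DMR}) obeys the CLT.
\item Every such sequence obeys the CLT and (\ref{asip}).
\end{enumerate}
\end{corollary}

The next theorem shows that the theory for independent variables does not carry
over in full, even under a geometric mixing rate.

\begin{theorem}\label{th3}
In each of the following cases, there is a stationary centered sequence with
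$\|X_n\|\le1$ and $\alpha(k)\le2^{-k}$ that has the stated properties.
\begin{enumerate}
\item Let $\psi:\N\to[1,\infty)$ be any nondecreasing unbounded function. The
sequence takes values in $c_0$ and satisfies $E\|S_n\|\le\psi(n)\sqrt n$ for all
$n$, but $\limsup\|S_n\|/a_n=\infty$ a.s.
\item The sequence takes values in a certain separable curved space of type 2,
and $\|S_n\|/a_n\to\infty$ a.s.\ along a deterministic subsequence. In
particular, the CLT and the bounded LIL fail.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark. }By part (1), Kuelbs' criterion is false under strong
mixing, and the norming $\sqrt n$ in Theorem \ref{th1}(1) cannot be enlarged by
any factor that tends to infinity. By part (2), 2-smoothness cannot be weakened
to type 2 in Theorem \ref{th2}. We do not know whether curvature can be omitted
there. This is related to Pisier's question \cite{Pi10} whether all uniformly
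convex spaces are uniformly curved.

\section{An application to degenerate $U$-statistics}

Let $(Y_n)$ be a stationary, strongly mixing process in a measurable space, and
let $h$ be a symmetric kernel of order $m\ge2$. Consider
\[
 U_n(h)=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}h(Y_{i_1},\dots,Y_{i_m}).
\]
For degenerate kernels of order two, Dehling and Wendler \cite{DW} bound
$U_n(h)$ within a logarithmic factor of the optimal order when the mixing is
fast enough. Kanagawa and Yoshihara \cite{KY} obtain the exact LIL under a
condition on the eigenvalues. We treat degenerate kernels of any order that have
the form
\[
 h(y_1,\dots,y_m)=\int f(y_1,t)\cdots f(y_m,t)\,\nu(dt),\qquad Ef(Y_1,t)=0 .
\]
Here $f$ is jointly measurable, and $\nu$ is a finite signed measure such that
$B=L^m(|\nu|)$ is separable. For $m\ge3$, the form $x\mapsto\int x^m\,d\nu$ is
in general not continuous on $L^2(|\nu|)$, so the Hilbert space theory does not
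apply directly.

\begin{corollary}
Assume that $X_n=f(Y_n,\cdot)$ takes values in $B$ and satisfies (\ref{DMR}).
This is the case if $f$ is bounded and the mixing coefficients of $(Y_n)$ are
summable. Let $\mathcal K$ be the limit set of $(S_n/a_n)$. Then a.s.\ the
sequence
\[
 \Big(\frac{n}{2\log\log n}\Big)^{m/2}U_n(h)
\]
is bounded, and its set of limit points is $\{\int x^m\,d\nu:x\in\mathcal K\}$.
\end{corollary}

\begin{proof}
By inclusion and exclusion, the sum of $h$ over all $m$-tuples of distinct
indices is $\int S_n^m\,d\nu$ plus a fixed linear combination of the terms
\[
 \int\prod_{I\in\Pi}\Big(\sum_{i=1}^nX_i(t)^{|I|}\Big)\nu(dt).
\]
Here $\Pi$ runs over the partitions of $\{1,\dots,m\}$ with $c\le m-2$
singletons. By H\"older's inequality, such a term is at most
$\|S_n\|^c(\sum_{i\le n}\|X_i\|^2)^{(m-c)/2}$ in absolute value. This is a.s.\
$O(a_n^cn^{(m-c)/2})=o(a_n^m)$, by Theorem \ref{th2} and the ergodic theorem.
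The claim follows from the compact LIL, because $x\mapsto\int x^m\,d\nu$ is
continuous on $B$.
\end{proof}

In Example \ref{ex1}, let $2\le p<\infty$ and $\sum\alpha(k)<\infty$. Theorem
\ref{th2} shows that $n^{p/2}V_n$ converges in law. It also shows that
$\limsup(n/(2\log\log n))^{p/2}V_n$ is a.s.\ the $p$-th power of the constant in
(\ref{const}).

\section{Preliminary results}

We begin with the Hilbert space case.

\begin{lemma}[\cite{MPU}, \cite{DM10}]\label{hilbert}
Let $(X_n)$ be a stationary, centered, strongly mixing sequence in a separable
Hilbert space that satisfies (\ref{DMR}). Then $S_n/\sqrt n$ converges in law to
a centered Gaussian measure, with covariance given by the series of covariances.
On an enlarged probability space, (\ref{asip}) holds with independent variables
$G_i$ that have this law.
\end{lemma}

The next three lemmas concern a stationary, strongly mixing sequence in an
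arbitrary separable Banach space. We assume (\ref{DMR}) and exclude the trivial
case $X_1=0$. Following Rio \cite{Ri95}, put
\[
 \alpha^{-1}(u)=\#\{k\ge0:\alpha(k)>u\},\qquad R=\alpha^{-1}Q,\qquad
 T(\lambda)=\int_0^1Q\,\mathds 1_{\{R>\lambda\}}\,du .
\]
Then $M^2=\int_0^1RQ\,du$. Hence
\begin{equation}\label{tail}
 \lim_{\lambda\to\infty}\lambda T(\lambda)=0,\qquad\text{and}\qquad
 \sum_j\lambda_jT(\lambda_j)<\infty\quad\text{if }\liminf_j\frac{\lambda_{j+1}}{\lambda_j}>1 .
\end{equation}

\begin{lemma}\label{gap}
For every $\lambda>0$, there are $q\in\N$ and $b\ge0$ with
\[
 qb\le\lambda,\qquad E(\|X_1\|-b)_+\le T(\lambda),\qquad
 \frac{\alpha(q)}q\le\frac{2T(\lambda)}\lambda .
\]
\end{lemma}

\begin{proof}
Let $v$ be the length of the interval $\{u\in(0,1):R(u)>\lambda\}$, so that
$T(\lambda)=\int_0^vQ$. Put $b=Q(v)$, where $Q(1)=0$. The second inequality is
then clear. If $b=0$, then $T(\lambda)=E\|X_1\|>0$ and any large $q$ will do.
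Otherwise $\alpha^{-1}(v)b\le\lambda$ by right continuity, so
$q=\lfloor\lambda/b\rfloor\ge\alpha^{-1}(v)\ge1$. Thus $\alpha(q)\le v$ and
$\alpha(q)/q\le2vb/\lambda\le2T(\lambda)/\lambda$.
\end{proof}

With these $q$ and $b$, we write $Z_n=\sum_{i\le n}(\|X_i\|-b)_+$. Then
$EZ_n\le nT(\lambda)$. A sum of at most $q$ of the $X_i$ has norm at most
$\lambda$ plus the corresponding terms of $Z_n$. The following lemma is a
version of Ottaviani's inequality.

\begin{lemma}\label{ott}
If $\max_{k\le n}P(\|S_k\|>\lambda)\le\eta\le\frac12$, then
\[
 P\Big(\max_{k\le n}\|S_k\|>6\lambda\Big)\le2\eta+\frac{7nT(\lambda)}\lambda .
\]
\end{lemma}

\begin{proof}
For a positive multiple $t\le n$ of $q$, let $A_t$ be the event that $t$ is the
first multiple of $q$ with $\|S_t\|>4\lambda$. Let
$A'_t=\{\|S_n-S_{\min(t+q,n)}\|\le\lambda\}$, so that $P(A'_t)\ge\frac12$.

On $\{Z_n\le\lambda\}$, sums of at most $q$ terms have norm at most $2\lambda$.
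On this event, $\max_{k\le n}\|S_k\|>6\lambda$ therefore implies that some $A_t$
occurs, and $A_t\cap A'_t$ implies $\|S_n\|>\lambda$. The $A_t$ are disjoint, so
\[
 \frac12\sum_tP(A_t)\le\sum_tP(A_t\cap A'_t)+\frac nq\alpha(q)
 \le\eta+P(Z_n>\lambda)+\frac{2nT(\lambda)}\lambda .
\]
It remains to use $P(Z_n>\lambda)\le nT(\lambda)/\lambda$.
\end{proof}

The next inequality takes the place of a coupling. It combines the stopping
argument of Hoffmann-J{\o}rgensen \cite{HJ} with Rio's truncation. We bound the
expected \emph{number} of times at which the past predicts the future, rather
than the probability that such a time exists. This saves a factor $r$ in the
last term, which is needed to reach (\ref{DMR}).

\begin{lemma}\label{fn}
If $P(\max_{k\le m}\|S_k\|>\lambda)\le\frac1{20}$, then for every $r\in\N$
\[
 P\Big(\max_{k\le rm}\|S_k\|>13r\lambda\Big)\le e^{-r}+\frac{81\,mT(\lambda)}\lambda .
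\]
\end{lemma}

\begin{proof}
Let $n=rm$. We have $P(Z_n>r\lambda)\le mT(\lambda)/\lambda$. If $q>n$, then
$\max_{k\le n}\|S_k\|\le\lambda+Z_n$ and we are done. So let $q\le n$. For
$t=0,q,2q,\dots$ define
\[
 E_t=\Big\{\max_{k\le m}\|S_{t+q+k}-S_{t+q}\|>\lambda\Big\},\qquad
 D_t=\Big\{P(E_t\mid\F_t)>\frac1{10}\Big\}.
\]
Since $P(E_t)\le\frac1{20}$, we get
$\frac1{20}P(D_t)\le P(D_t\cap E_t)-P(D_t)P(E_t)\le\alpha(q)$. Hence
$H=\sum_{t<n}\mathds 1_{D_t}$ satisfies
\[
 P(H>r)\le\frac1r\cdot\frac{2n}q\cdot20\alpha(q)\le\frac{80\,mT(\lambda)}\lambda .
\]

We define stopping times, starting with $\sigma_0=0$. If $\sigma_i=t$, let
$\kappa$ be the first $k\le m$ with $\|S_{t+q+k}-S_{t+q}\|>\lambda$, and let
$\kappa=m$ if there is none. Let $\sigma_{i+1}$ be the smallest multiple of $q$
that is at least $t+q+\kappa$.

The indices in $(\sigma_i,\sigma_{i+1}]$ fall into three groups: the first $q$,
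the next $\kappa-1$, and at most $q$ others. Partial sums over the middle group
have norm at most $\lambda$. With $\mathcal N=\#\{i\ge0:\sigma_i<n\}$, it follows
that
\[
 \max_{k\le n}\|S_k\|\le3\lambda\mathcal N+Z_n .
\]

If $E_{\sigma_i}$ fails, then $\sigma_{i+1}-\sigma_i>m$. This happens for at most
$r$ indices $i$ with $\sigma_i<n$. Let $\chi_i$ be the indicator of
$E_{\sigma_i}\setminus D_{\sigma_i}$. It is $\F_{\sigma_{i+1}}$-measurable, and
$E(\chi_i\mid\F_{\sigma_i})\le\frac1{10}$. If $\mathcal N\ge4r$ and $H\le r$, then
at least $2r$ of $\chi_0,\dots,\chi_{4r-1}$ equal one. The probability of this is
at most $\binom{4r}{2r}10^{-2r}\le e^{-r}$. Adding the three probabilities
proves the lemma.
\end{proof}

We now turn to covariance inequalities. The following interpolation argument is
standard; compare Pisier \cite{Pi10}. For the complex method, see \cite{BL}.

\begin{lemma}\label{curved}
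If $B=[B_0,\mathcal H]_\theta$ with a Hilbert space $\mathcal H$ and
$0<\theta<1$, then $B$ is curved with exponent $\theta$.
\end{lemma}

\begin{proof}
A finite matrix $a$ maps $\ell^\infty(B_0)$ to $\ell^1(B_0)$ with norm at most
$\|a\|_1$. By Grothendieck's inequality, it maps $\ell^\infty(\mathcal H)$ to
$\ell^1(\mathcal H)$ with norm at most $K_G\|a\|_{\infty\to1}$. Interpolation
gives the claim.
\end{proof}

For strongly measurable $Y$ with values in $B^*$ and $Z$ with values in $B$,
write $\Cov(Y,Z)=E\,Y(Z)-(EY)(EZ)$ and $\|Z\|_2=(E\|Z\|^2)^{1/2}$. In the next
lemma, the loss in the exponent of $\alpha$ affects only a term of the kind that
occurs under $\rho$-mixing. The other term is the same as on the real line.
Two-part bounds for real variables were studied by Bradley and Peligrad
\cite{BP}.

\begin{lemma}\label{cov}
Let $B$ be curved with constants $A$ and $\theta$. If $Y$ and $Z$ are square
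integrable and $\alpha(\sigma(Y),\sigma(Z))\le\alpha\le1$, then
\[
 |\Cov(Y,Z)|\le4(A+1)\alpha^{\theta/3}\|Y\|_2\|Z\|_2+8\int_0^\alpha Q_YQ_Z\,du .
\]
\end{lemma}

\begin{proof}
Suppose first that $Y$ and $Z$ take finitely many values $x_i^*$ and $x_j$ of
norm at most one. Then $\Cov(Y,Z)=\sum a_{ij}x_i^*(x_j)$, where
\[
 a_{ij}=P(Y=x_i^*,Z=x_j)-P(Y=x_i^*)P(Z=x_j).
\]
We have $\|a\|_1\le2$ and $\|a\|_{\infty\to1}\le4\alpha$, so
$|\Cov(Y,Z)|\le4A\alpha^\theta$. By approximation, this holds whenever
$\|Y\|,\|Z\|\le1$.

In general, we may assume $\alpha>0$ and $\|Y\|_2=\|Z\|_2=1$. Let
$t=\alpha^{-\theta/3}$, $Y'=Y\mathds 1_{\{\|Y\|\le t\}}$ and $Y''=Y-Y'$, and split
$Z$ in the same way. Then $|\Cov(Y',Z')|\le4At^2\alpha^\theta$.

For real variables, Rio's covariance inequality \cite[Theorem 1.1]{Ri17} gives
$|\Cov(U,U')|\le4\int_0^\alpha Q_UQ_{U'}$. We apply it to the norms. As
$E\|Y''\|\le1/t$, we obtain
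\[
 |\Cov(Y'',Z)|\le E(\|Y''\|\|Z\|)+E\|Y''\|\,E\|Z\|\le\frac2t+4\int_0^\alpha Q_YQ_Z\,du .
\]
The same bound holds for $\Cov(Y',Z'')$, and the lemma follows.
\end{proof}

The counterexamples use random walks on expanders of large girth, together with
norms defined by paths. Such norms are in the tradition of the James tree space
and of the spaces of Pisier and Xu \cite{PX}.

Let $2\le N\le n_*$ be integers, and let $d\ge\max(36,n_*^2)$ be even. There is a
finite $d$-regular graph of girth greater than $2n_*$ whose transition matrix has
all nontrivial eigenvalues in $[-3/\sqrt d,3/\sqrt d]$. Indeed, a large random
$d$-regular graph has the spectral property with probability tending to one
(Friedman \cite{Fr}). It has the required girth with probability bounded away
from zero (Bollob\'as \cite{Bo}).

Let $V$ be the vertex set, and attach a sign $\zeta(v,v')=\pm1$ to each
undirected edge. Paths have distinct vertices. For a path $p=(v_1,\dots,v_l)$ and
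$x\in\C^V$, put
\[
 f_p(x)=\sum_{i=1}^l x(v_i)\prod_{j<i}\zeta(v_j,v_{j+1}),\qquad
 |x|_N=\max_{p:\ l\le N}|f_p(x)| .
\]
Let $|x|_{\ell^2}$ be the Euclidean norm, $e_v$ the unit vectors and
$\pi=|V|^{-1}\sum_ve_v$. Let $(u_i)_{i\ge1}$ be the stationary simple random
walk, and define
\[
 \xi_i=e_{u_i}-\pi,\qquad\Sigma_n=\sum_{i\le n}\xi_i,\qquad
 s_i=\prod_{j<i}\zeta(u_j,u_{j+1}),\qquad W_n=\sum_{i\le n}s_i .
\]

\begin{lemma}\label{walk}
\begin{enumerate}
\item The walk has $\alpha(k)\le(3/\sqrt d)^k$. Moreover $|\xi_i|_N\le2$ and
$E|\Sigma_n|_N\le\sqrt{3Nn}$ for all $n$.
\item With probability at least $1-n_*/d$, the sequence $(u_1,\dots,u_{n_*})$ is a
path. In this case, for all $n\le n_*$,
\[
 |\Sigma_n|_N\le2\max_{k\le n}|W_k|+1,\qquad
 |f_{(u_1,\dots,u_n)}(\Sigma_n)-W_n|\le1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the Markov property, the maximal correlation of past and future at lag $k$ is
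at most $(3/\sqrt d)^k\le2^{-k}$. This bounds $\alpha(k)$. It also gives
$E|\Sigma_n|_{\ell^2}^2\le3n$, by summing the variances of the coordinates. Since
$|x|_N\le\sqrt N|x|_{\ell^2}$ and $|e_v|_N=1$, part (1) follows.

The walk reverses a step before time $n_*$ with probability at most $n_*/d$. If
it does not, it is a path, because of the girth. Its union with another path $p$
of at most $N$ vertices then contains no cycle. Hence $p$ meets
$(u_1,\dots,u_n)$ in a common segment or not at all. On this segment, the
coefficients of $f_p$ agree with the $s_i$ up to one global sign. So
$f_p(\sum_{i\le n}e_{u_i})=\pm(W_k-W_j)$ for some $0\le j\le k\le n$. Finally,
$n|f_p(\pi)|\le n_*^2/|V|\le1$ for every path with at most $n_*$ vertices.
\end{proof}

\begin{lemma}\label{type}
Let $\zeta\equiv1$, and let $F$ be $\C^V$ with the norm
$\max(|x|_{\ell^2},|x|_N)$. Then $T_2(F)\le C\sqrt{\log N}$ with an absolute
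constant $C$.
\end{lemma}

\begin{proof}
Let $\sum\|x_i\|_F^2=1$ and $G=\sum\varepsilon_ix_i$. Clearly
$E|G|_{\ell^2}^2\le1$. Put $w(v)=\sum_i|x_i(v)|^2$, so that $\sum_vw(v)\le1$. The
set $V_0=\{v:w(v)>N^{-4}\}$ has at most $N^4$ elements. Outside $V_0$,
\[
 E\max_{v\notin V_0}|G(v)|^4\le3\sum_{v\notin V_0}w(v)^2\le3N^{-4}.
\]
Therefore $\max_p\sum_{v\in p\setminus V_0}|G(v)|$ has $L^2$-norm at most
$3^{1/4}$. Here and below, $p$ runs over the paths with at most $N$ vertices.

Two vertices are joined by at most one such path. So a nonempty set $p\cap V_0$
is determined by its first and last vertex, and there are at most $N^8$ of these
sets. For each of them,
\[
 \sum_i\Big|\sum_{v\in p\cap V_0}x_i(v)\Big|^2
 \le2\sum_i|f_p(x_i)|^2+2N\sum_{v\in p\setminus V_0}w(v)\le4 .
\]
Hoeffding's inequality and a union bound now give
$E\max_p|\sum_{v\in p\cap V_0}G(v)|^2\le C\log N$.
\end{proof}

\section{Proofs of the theorems}

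\begin{proof}[Proof of Theorem \ref{th1}]
We first show that for every $\Lambda>0$
\begin{equation}\label{key}
 \limsup_nP(\|S_n\|>\Lambda\sqrt n)<\frac1{50}\quad\Longrightarrow\quad
 \limsup_n\frac{\|S_n\|}{a_n}\le111\Lambda\quad\text{a.s.}
\end{equation}
This implies part (1).

For large $m$, the hypothesis gives
$\max_{k\le m}P(\|S_k\|>\Lambda\sqrt m)\le\frac1{50}$. By Lemma \ref{ott} and
(\ref{tail}), we have $P(\max_{k\le m}\|S_k\|>6\Lambda\sqrt m)\le\frac1{20}$ for
large $m$. For large $j$, we apply Lemma \ref{fn} with
\[
 r_j=\lceil2\log j\rceil,\qquad m_j=\lceil2^j/r_j\rceil,\qquad
 \lambda_j=6\Lambda\sqrt{m_j}
\]
and obtain
\[
 P\Big(\max_{k\le2^j}\|S_k\|>78\Lambda r_j\sqrt{m_j}\Big)
 \le\frac1{j^2}+\frac{81}{36\Lambda^2}\lambda_jT(\lambda_j).
\]
As $\lambda_{j+1}/\lambda_j\to\sqrt2$, the right hand side is summable by
(\ref{tail}). For $2^{j-1}<n\le2^j$, we have
$r_j\sqrt{m_j}\le(\sqrt2+o(1))a_n$. So the Borel--Cantelli lemma yields
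(\ref{key}).

Now let $(S_n/\sqrt n)$ be tight. For $\epsilon>0$, there is a finite dimensional
subspace $B_\epsilon$ with
$P(\operatorname{dist}(S_n,B_\epsilon)>\epsilon\sqrt n)\le\frac1{100}$ for all
$n$. The image of $(X_n)$ in $B/B_\epsilon$ again satisfies (\ref{DMR}), so
(\ref{key}) gives
\[
 \limsup_n\operatorname{dist}(S_n/a_n,B_\epsilon)\le111\epsilon\qquad\text{a.s.}
\]
We use this for $\epsilon=1,\frac12,\frac13,\dots$. Together with part (1), it
shows that $(S_n/a_n)$ is a.s.\ totally bounded, hence relatively compact.

By Lemma \ref{hilbert}, $x^*(S_n)/\sqrt n$ has a centered normal limit for each
$x^*\in B^*$. With tightness, it follows that $S_n/\sqrt n$ converges in law to a
centered Gaussian measure $\gamma$.

Choose functionals $x_k^*$ of norm one that separate the points of $B$. Then
$\iota(x)=(2^{-k}x_k^*(x))_{k\ge1}$ is an injective linear contraction from $B$
to $\ell^2$. By Lemma \ref{hilbert}, there are independent variables
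$\tilde G_i$ with law $\gamma\circ\iota^{-1}$ such that
$\iota(S_n)-\sum_{i\le n}\tilde G_i=o(a_n)$ a.s. By the Lusin--Souslin theorem,
$\iota(B)$ is a Borel set and $\iota^{-1}$ is measurable on it. So the variables
$G_i=\iota^{-1}(\tilde G_i)$ are independent with law $\gamma$.

The compactness statement proved above applies to $(G_i)$ as well. Hence
$(S_n-\sum_{i\le n}G_i)/a_n$ is a.s.\ relatively compact in $B$. Each of its
limit points lies in the kernel of $\iota$ and is therefore zero. This proves
(\ref{asip}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We may assume $0<M<\infty$, and that the norm itself satisfies the 2-smoothness
inequality. Constants $C$ depend only on $B$. We combine a first order expansion
of the squared norm, as in \cite{DM15}, with a dyadic recursion of the kind
introduced by Ibragimov \cite{Ib} for $\rho$-mixing.

Let $J(x)\in B^*$ be a subgradient of $\varphi(x)=\frac12\|x\|^2$ at $x$, so that
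$J(0)=0$. Convexity and 2-smoothness give
\begin{equation}\label{taylor}
 0\le\varphi(x+y)-\varphi(x)-J(x)(y)\le L\|y\|^2 .
\end{equation}
For $\|z\|=\|y\|$, it follows that
\[
 \big(J(x+y)-J(x)\big)(z)\le\varphi(x+y+z)-\varphi(x+y)-J(x)(z)\le4L\|y\|^2 .
\]
So $J$ is Lipschitz continuous with constant $4L$. Summing (\ref{taylor}), we get
\begin{equation}\label{expand}
 \tfrac12E\|S_n\|^2\le LnE\|X_1\|^2+\sum_{i=1}^nE\,J(S_{i-1})(X_i).
\end{equation}

For $j\ge0$, let $t_j(i)=2^j(\lfloor(i-1)/2^j\rfloor-1)_+$. Then
\[
 J(S_{i-1})=\big(J(S_{i-1})-J(S_{t_0(i)})\big)
 +\sum_{j\ge0}\big(J(S_{t_j(i)})-J(S_{t_{j+1}(i)})\big),
\]
where only finitely many terms are nonzero. As $t_0(i)=(i-2)_+$, the first
difference contributes at most $4LnE\|X_1\|^2$ to (\ref{expand}).

Fix $j$, and group the indices $i\le n$ into the blocks $I=(b2^j,(b+1)2^j]$,
$b=0,1,\dots$. On such a block, $t_j$ and $t_{j+1}$ are constant. Both vanish if
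$b\le1$. For $b\ge2$, we have $t_j=(b-1)2^j$ and $0\le t_j-t_{j+1}\le2^{j+1}$.
There are at most $n/2^j$ blocks with $b\ge2$, and none unless $2^{j+1}<n$. Each
of them contributes $\Cov(Y,Z)$ to (\ref{expand}), where
\[
 Y=J(S_{t_j})-J(S_{t_{j+1}}),\qquad Z=\sum_{i\in I,\ i\le n}X_i .
\]
Here $\alpha(\sigma(Y),\sigma(Z))\le\alpha(2^j)$ and
$\|Y\|\le4L\|S_{t_j}-S_{t_{j+1}}\|$.

Put $w_j=2^{-j}\max_{k\le2^j}E\|S_k\|^2$. Then $\|Y\|_2\|Z\|_2\le8L2^jw_j$. For
$0<a\le1$, the functional
\[
 U\mapsto\Big(\int_0^aQ_U^2\,du\Big)^{1/2}
 =\sup\big\{(E\|U\|^2\phi)^{1/2}:0\le\phi\le1,\ E\phi\le a\big\}
\]
is subadditive. With the Cauchy--Schwarz inequality, this gives
$\int_0^aQ_YQ_Z\le8L4^j\int_0^aQ^2$. So by Lemma \ref{cov}, the level $j$
contributes at most
\[
 Cn\Big(\alpha(2^j)^{\theta/3}w_j+2^j\int_0^{\alpha(2^j)}Q^2\,du\Big).
\]
Now $\sum_j2^j\int_0^{\alpha(2^j)}Q^2\le2M^2$ and $E\|X_1\|^2\le M^2$. We arrive at
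\begin{equation}\label{rec}
 w_l\le C\Big(M^2+\sum_{j<l}\alpha(2^j)^{\theta/3}w_j\Big),\qquad l\ge0 .
\end{equation}

Let $m_0=M^2/E\|X_1\|^2$. The triangle inequality gives $w_j\le2^jM^2/m_0$, so
the terms with $2^j\le m_0$ in (\ref{rec}) add up to at most $2M^2$. Since $Q$
and $\alpha$ are nonincreasing,
\[
 k\,\alpha(k)E\|X_1\|^2\le k\int_0^{\alpha(k)}Q^2\,du\le M^2 .
\]
Thus $\alpha(2^j)\le m_0/2^j$, and
$\sum_{2^j>m_0}\alpha(2^j)^{\theta/3}\le(1-2^{-\theta/3})^{-1}$. The discrete
Gronwall inequality now yields $\sup_lw_l\le CM^2$. This proves (\ref{var}).

For tightness, choose Borel maps $g_l:B\to B$ with finite range such that
$g_l(x)\to x$ and $\|g_l(x)\|\le2\|x\|$. Let $Q_l$ be the quantile function of
$X_1-g_l(X_1)+Eg_l(X_1)$. Then $Q_l\to0$ on $(0,1)$ and
$Q_l\le3Q+2E\|X_1\|$. Also $\sum\alpha(k)<\infty$, because $0<M<\infty$. By
dominated convergence, $\sum_k\int_0^{\alpha(k)}Q_l^2\to0$.

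By (\ref{var}), $S_n/\sqrt n$ is therefore approximated in $L^2$, uniformly in
$n$, by the normalized sums of $g_l(X_i)-Eg_l(X_i)$. For fixed $l$, these are
bounded in $L^2$ and lie in a finite dimensional space. Hence $(S_n/\sqrt n)$ is
tight, and Theorem \ref{th1} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
In both parts we take independent walks, one for each $k\ge1$, on graphs as in
Lemma \ref{walk}. The parameters depend on $k$ and always satisfy
$d\ge16^{k+1}n_*^2$. We put $X_i=(c_k\xi_i^{(k)})_{k\ge1}$ with weights $c_k>0$.
This sequence is stationary and centered. Strong mixing coefficients are
subadditive over independent components \cite[Section 5]{Br}, so
$\alpha(n)\le\sum_k4^{-kn}\le2^{-n}$. The exceptional event in Lemma
\ref{walk}(2) has probability at most $2^{-k}$.

\emph{Part (1).} Let $\tau\ge3$ be an integer such that $2\tau$ divides $d$. By
Petersen's theorem on 2-factors, the graph has a spanning $(d/\tau)$-regular
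subgraph. Let $\zeta=-1$ exactly on its edges. Then the variables
$\zeta(u_i,u_{i+1})$ are independent and equal $-1$ with probability $1/\tau$. In
particular, the law of $(W_n)$ depends only on $\tau$.

The variables $\eta_i=s_{i+1}-(1-2/\tau)s_i$ are martingale differences with
variance $4(\tau-1)/\tau^2$, and
\[
 W_n=\frac\tau2\Big(\sum_{i\le n}\eta_i+s_1-s_{n+1}\Big).
\]
Doob's inequality for $n>\tau$ and the trivial bound for $n\le\tau$ give
$E\max_{j\le n}|W_j|\le3\sqrt{\tau n}$. By Lemma \ref{walk},
\begin{equation}\label{mid}
 E|\Sigma_n|_N\le6\sqrt{\tau n}+1+\frac{2nn_*}d\le9\sqrt{\tau n},\qquad n\le n_* .
\end{equation}
The LIL for the two-state Markov chain $(s_i)$ gives
$\limsup|W_n|/a_n=\sqrt{\tau-1}$ a.s.

For fixed $k$, we choose the parameters in the following order.
\begin{itemize}
\item Choose $n_0$ with $\psi(n_0)\ge9k2^k$.
\item Choose $\tau$ so large that $c_k:=k/\sqrt\tau$ satisfies
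$2c_k\sqrt{n_0}\le2^{-k}$.
\item Choose $N$ such that, with probability at least $1-2^{-k}$, we have
$|W_n|\ge\frac12\sqrt\tau\,a_n$ for some $n\in[k+3,N]$.
\item Choose $n_*\ge\max(N,n_0)$ with $\psi(n_*)\ge2^k\sqrt{3N}$.
\item Choose a multiple $d\ge16^{k+1}n_*^2$ of $2\tau$, and then the graph.
\end{itemize}
With these choices,
\[
 c_kE|\Sigma_n|_N\le2^{-k}\psi(n)\sqrt n\qquad\text{for all }n.
\]
Indeed, we use $|\Sigma_n|_N\le2n$ for $n\le n_0$, (\ref{mid}) for
$n_0<n\le n_*$, and Lemma \ref{walk}(1) for $n>n_*$.

We identify $X_i$ with the element of $c_0$ whose coordinates are the numbers
$c_kf_p(\xi_i^{(k)})$, where $p$ runs over the finitely many paths with at most
$N$ vertices in the $k$-th graph. Then $\|X_i\|\le1$, and summation over $k$
gives $E\|S_n\|\le\psi(n)\sqrt n$.

On the other hand, Lemma \ref{walk}(2) shows that with probability at least
$1-2^{1-k}$, there is an $n\ge k$ with $\|S_n\|\ge\frac k2a_n-1$. By the
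Borel--Cantelli lemma, $\limsup\|S_n\|/a_n=\infty$ a.s.

\emph{Part (2).} Let $\zeta\equiv1$, $c_k=2^{-k-1}$ and $n_*=N=N_k$. Put
$\vartheta=1/\log\log N$. We take $N_k$ increasing and so large that
$\vartheta<\frac12$ and
\[
 c_k(N-1)N^{-(1-\vartheta)/2}\ge k\,a_N .
\]
This is possible because $N^{\vartheta/2}/\sqrt{\log\log N}\to\infty$.

With $F$ from Lemma \ref{type}, let $B_k=[\ell^2(V),F]_\vartheta$. Let $B$ be the
$\ell^2$-sum of the spaces $B_k$, regarded as a real space. Interpolating the
operator $(x_i)\mapsto\sum\varepsilon_ix_i$ gives
\[
 T_2(B_k)\le\big(C\sqrt{\log N}\big)^{\vartheta}=C^{\vartheta}\sqrt e .
\]
These constants are bounded in $k$, so $B$ has type 2. By reiteration,
$B_k=[\ell^2(V),B_k']_{1/2}$ with $B_k'=[\ell^2(V),F]_{2\vartheta}$. Hence $B$ is
the interpolation space with parameter $\frac12$ between a Hilbert space and the
$\ell^2$-sum of the $B_k'$. It is curved by Lemma \ref{curved}.

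The unit vectors $e_v$ have norm at most one in $B_k$, so $\|X_i\|\le1$. For a
path $p$ with $N$ vertices, $f_p$ has norm $\sqrt N$ on $\ell^2(V)$ and norm at
most one on $F$. So its norm on $B_k$ is at most $N^{(1-\vartheta)/2}$.

Since $W_N=N$, Lemma \ref{walk}(2) shows that with probability at least
$1-2^{-k}$
\[
 \|S_{N_k}\|\ge c_k\|\Sigma_N\|_{B_k}\ge c_k(N-1)N^{-(1-\vartheta)/2}\ge k\,a_{N_k}.
\]
By the Borel--Cantelli lemma, $\|S_{N_k}\|/a_{N_k}\to\infty$ a.s.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{BCL} K. Ball, E. A. Carlen, E. H. Lieb, Sharp uniform convexity and
smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994),
463--482.
\bibitem{BL} J. Bergh, J. L\"ofstr\"om, \emph{Interpolation Spaces}, Springer,
1976.
\bibitem{Bo} B. Bollob\'as, A probabilistic proof of an asymptotic formula for
the number of labelled regular graphs, \emph{European J. Combin.} 1 (1980),
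311--316.
\bibitem{Br} R. C. Bradley, Basic properties of strong mixing conditions. A
survey and some open questions, \emph{Probab. Surv.} 2 (2005), 107--144.
\bibitem{BP} R. C. Bradley, M. Peligrad, Invariance principles under a two-part
mixing assumption, \emph{Stochastic Process. Appl.} 22 (1986), 271--289.
\bibitem{Cu} C. Cuny, Invariance principles under the Maxwell--Woodroofe
condition in Banach spaces, \emph{Ann. Probab.} 45 (2017), 1578--1611.
\bibitem{DM07} J. Dedecker, F. Merlev\`ede, The empirical distribution function
for dependent variables: asymptotic and nonasymptotic results in $L^p$,
\emph{ESAIM Probab. Stat.} 11 (2007), 102--114.
\bibitem{DM10} J. Dedecker, F. Merlev\`ede, On the almost sure invariance
principle for stationary sequences of Hilbert-valued random variables, in:
\emph{Dependence in Probability, Analysis and Number Theory}, Kendrick Press,
2010, 157--175.
\bibitem{DM15} J. Dedecker, F. Merlev\`ede, Moment bounds for dependent sequences
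in smooth Banach spaces, \emph{Stochastic Process. Appl.} 125 (2015), 3401--3429.
\bibitem{De} H. Dehling, Limit theorems for sums of weakly dependent Banach space
valued random variables, \emph{Z. Wahrsch. Verw. Gebiete} 63 (1983), 393--432.
\bibitem{De2} H. Dehling, A note on a theorem of Berkes and Philipp,
\emph{Z. Wahrsch. Verw. Gebiete} 62 (1983), 39--42.
\bibitem{DP} H. Dehling, W. Philipp, Almost sure invariance principles for weakly
dependent vector-valued random variables, \emph{Ann. Probab.} 10 (1982),
689--701.
\bibitem{DW} H. Dehling, M. Wendler, Law of the iterated logarithm for
$U$-statistics of weakly dependent observations, arXiv:0911.1200.
\bibitem{DMR} P. Doukhan, P. Massart, E. Rio, The functional central limit
theorem for strongly mixing processes, \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.} 30 (1994), 63--82.
\bibitem{Fr} J. Friedman, A proof of Alon's second eigenvalue conjecture and
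related problems, \emph{Mem. Amer. Math. Soc.} 195 (2008).
\bibitem{HJ} J. Hoffmann-J{\o}rgensen, Sums of independent Banach space valued
random variables, \emph{Studia Math.} 52 (1974), 159--186.
\bibitem{HP} J. Hoffmann-J{\o}rgensen, G. Pisier, The law of large numbers and
the central limit theorem in Banach spaces, \emph{Ann. Probab.} 4 (1976),
587--599.
\bibitem{Ib} I. A. Ibragimov, A note on the central limit theorem for dependent
random variables, \emph{Theory Probab. Appl.} 20 (1975), 135--141.
\bibitem{KY} S. Kanagawa, K. Yoshihara, The almost sure invariance principles of
degenerate $U$-statistics of degree two for stationary random variables,
\emph{Stochastic Process. Appl.} 49 (1994), 347--356.
\bibitem{Ku} J. Kuelbs, Kolmogorov's law of the iterated logarithm for Banach
space valued random variables, \emph{Illinois J. Math.} 21 (1977), 784--800.
\bibitem{KP} J. Kuelbs, W. Philipp, Almost sure invariance principles for partial
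sums of mixing $B$-valued random variables, \emph{Ann. Probab.} 8 (1980),
1003--1036.
\bibitem{LT} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces},
Springer, 1991.
\bibitem{LiT} J. Lindenstrauss, L. Tzafriri, \emph{Classical Banach Spaces II},
Springer, 1979.
\bibitem{MPU} F. Merlev\`ede, M. Peligrad, S. Utev, Sharp conditions for the CLT
of linear processes in a Hilbert space, \emph{J. Theoret. Probab.} 10 (1997),
681--693.
\bibitem{Pi76} G. Pisier, Le th\'eor\`eme de la limite centrale et la loi du
logarithme it\'er\'e dans les espaces de Banach, \emph{S\'eminaire
Maurey--Schwartz 1975--76}, expos\'es 3 et 4.
\bibitem{Pi79} G. Pisier, Some applications of the complex interpolation method
to Banach lattices, \emph{J. Analyse Math.} 35 (1979), 264--281.
\bibitem{Pi10} G. Pisier, Complex interpolation between Hilbert, Banach and
operator spaces, \emph{Mem. Amer. Math. Soc.} 208 (2010).
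\bibitem{PX} G. Pisier, Q. Xu, Random series in the real interpolation spaces
between the spaces $v_p$, \emph{Lecture Notes in Math.} 1267, Springer, 1987,
185--209.
\bibitem{Ri95} E. Rio, The functional law of the iterated logarithm for
stationary strongly mixing sequences, \emph{Ann. Probab.} 23 (1995), 1188--1203.
\bibitem{Ri17} E. Rio, \emph{Asymptotic Theory of Weakly Dependent Random
Processes}, Springer, 2017.
\bibitem{Yo} R. Yokoyama, Moment bounds for stationary mixing sequences,
\emph{Z. Wahrsch. Verw. Gebiete} 52 (1980), 45--57.
\end{thebibliography}
}
\end{document}
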